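# Dimension-Free Accuracy of Variational Covariances and Design Scores for Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bars and measurement designs for sparse linear models depend on the posterior covariance, which at image scale is replaced by that of a Gaussian approximation. We prove that this replacement can be made with an error independent of the dimension. For Laplace potentials on an arbitrary filter bank, the super-Gaussian variational relaxation, fitted to the prior, underestimates the prior variance in every direction by a factor between $1$ and $9\pi/8$. For data drawn from the model, the same fit gives expected posterior variances and information gains up to this factor, for every design matrix and noise level. Universal constants hold for all even log-concave super-Gaussian potentials. For potentials $e^{-|s|^p}$ with $p\le2$, dimension-free accuracy holds if and only if $p>1/2$. It follows that greedy variational design is a constant-factor approximation algorithm, and that no reconstruction method beats a linear one by more than a constant factor under these priors. No such guarantee holds for worst-case data, or after unrestricted refitting to the data.

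## 1 Introduction

A sparse linear model (SLM) combines linear measurements of an image with non-Gaussian potentials on its filter responses. Deciding how far a reconstruction can be trusted, or what to measure next, requires the posterior covariance. Seeger and Nickisch [22] made an approximation to this matrix available for full images. They showed that the super-Gaussian relaxation [9, 12, 18] is convex for log-concave potentials, gave scalable algorithms for it, and used its covariance to optimize magnetic resonance acquisition. Their theory concerns the optimization problem. It leaves open whether the resulting matrix resembles the true covariance.

Later accuracy results do not settle this. Risk bounds for the relaxation [8, 20] describe concentration around a true parameter and do not compare covariances. Covariance guarantees for other Gaussian approximations assume smooth posteriors and many observations per parameter [14], smooth strongly log-concave factors [5], or elliptical symmetry [16]. An imaging model has nonsmooth potentials, a redundant filter bank, and fewer measurements than unknowns.

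For Gaussian scale mixtures, correlation inequalities give upper bounds on fluctuations by comparing the latent scales with independent ones [2, 7, 23]. These bounds can be arbitrarily loose for redundant filters: splitting one Laplace potential into many equal factors leaves the model unchanged but makes them diverge. Information gains can be enclosed between expressions in covariance and Fisher information matrices [6], but the gap between these matrices remains a model-dependent quantity.

We show that the variational relaxation approximates both matrices at once (Section 3). Its covariance bounds the prior covariance, and its precision bounds the prior Fisher information, with constants that depend on neither the dimension nor the filter bank. We know of no earlier two-sided guarantee of this kind. It extends to nonconvex hyper-Laplacian priors. From it we obtain guarantees for posterior variances, reconstruction and experimental design (Section 4). Section 5 shows why the main hypotheses are needed.

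## 2 Sparse Linear Models. The Prior Fit

The unknown $u\in\mathbb R^n$ and the data $y$ follow

$$
y=Xu+\varepsilon,\quad \varepsilon\sim N(0,\sigma^2I),\qquad P(u)\propto e^{-U(u)},\quad U(u)=\sum_{i=1}^qV_i(s_i),\quad s_i=b_i^Tu, \tag{1}
$$

with $u$ and $\varepsilon$ independent. The $b_i^T$ are the nonzero rows of a matrix $B$ of rank $n$. For total variation, the rank condition is met by fixing one pixel. Each $V_i$ is even and continuous, with $V_i(0)=0$ and a continuous positive derivative on $(0,\infty)$.

Let $\psi_i(s)=V_i'(s)/s$. We say that the potential $t_i=e^{-V_i}$ has *index* $p\in(0,1]$ if

$$
\lambda^{p-2}\psi_i(s)\le\psi_i(\lambda s)\le\psi_i(s)\qquad(s>0,\ \lambda\ge1). \tag{2}
$$

The right inequality is super-Gaussianity: $V_i(\sqrt x)$ is concave in $x$. For $p=1$, the left inequality is log-concavity. Index $1$ therefore covers all nonconstant even log-concave super-Gaussian potentials, among them the Laplace, Huber and Gaussian ones. The hyper-Laplacian $e^{-\tau|s|^p}$ has index $p$.

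The relaxation replaces $t_i(s)$ by the lower bound $e^{-s^2/(2\gamma_i)-h_i(\gamma_i)/2}$, where $h_i(\gamma)=\sup_s\{2V_i(s)-s^2/\gamma\}$. With $\Gamma=\operatorname{diag}\gamma$, the widths $\gamma_i>0$ minimize

$$
\phi(\gamma)=\log\left|\sigma^{-2}X^TX+B^T\Gamma^{-1}B\right|+\sum_ih_i(\gamma_i)+\min_u\Big\{\sigma^{-2}\|y-Xu\|^2+\sum_i s_i^2/\gamma_i\Big\}. \tag{3}
$$

We call the minimizer for the empty design the *prior fit*. For these widths, put

$$
A=B^T\Gamma^{-1}B,\qquad A_X=A+\sigma^{-2}X^TX .
$$

Thus $A_X^{-1}$ is the approximate posterior covariance of [22], with the widths held at their values before any measurement. Refitting them to $y$ is examined in Section 5.

For a positive definite matrix $S$, define

$$
F(S)=\sum_i\psi_i\Big(\sqrt{b_i^TSb_i}\Big)\,b_ib_i^T .
$$

**Lemma 1.** *Let all potentials have index $p$, and let $k\ge1$, $S\succ0$.*

1. *The prior fit exists, is unique, and satisfies $A=F(A^{-1})$.*
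2. *If $F(S)\preceq kS^{-1}$, then $S\preceq k^{2/p}A^{-1}$.*
3. *If $S^{-1}\preceq kF(S)$, then $S^{-1}\preceq k^{2/p}A$.*

See Appendix A.1 for the proof. For power potentials, the equation in part (1) is, up to scale, the one defining Lewis weights [15]. Parts (2) and (3) adapt the contraction argument of Cohen and Peng [4].

## 3 Accuracy Properties of the Prior Fit

We now compare $A$ with the covariance and the Fisher information of the prior,

$$
\Sigma=\mathrm E[uu^T],\qquad J=\mathrm E[\nabla U\nabla U^T].
$$

When $J$ is finite, the Cramér–Rao inequality gives $J^{-1}\preceq\Sigma$. Our main result reverses this inequality up to a constant and identifies both sides.

**Theorem 1.** *Let all potentials have index $p$. The following hold for all $n$, $q$ and $B$.*

1. *$\Sigma\preceq CA^{-1}$, with $C=13^{2/p}$.*
2. *If $p>1/2$, then $J\preceq cA$, with $c=\big(1+(2p-1)^{-1/2}\big)^{2/p}$. If every $V_i'$ is concave on $(0,\infty)$, one may take $c=1$.*
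3. *If $V_i(s)=\tau_i|s|^{r_i}$ with $\tau_i>0$ and $1\le r_i\le2$, in particular for Laplace potentials, then*
$$
A^{-1}\preceq J^{-1}\preceq\Sigma\preceq\frac{9\pi}{8}A^{-1}. \tag{4}
$$

The proof occupies Appendices A.2 and A.3. It shows that $\Sigma$ and $J^{-1}$ satisfy the hypotheses of Lemma 1(2) and Lemma 1(3), respectively. The main step is a matrix inequality for $\Sigma$, obtained by integrating out one latent scale at a time. It measures the strength of each potential at the actual size of $s_i$, and so accounts for redundancy among the filters.

Since $9\pi/8<3.54$, the standard deviations given by (4) are correct within a factor of $1.9$. The constant $1$ in $A^{-1}\preceq\Sigma$ is optimal (Appendix A.5). The upper constant cannot be below $2$, the value for a single Laplace variable.

Two special cases lie outside inference. If $V_i(s)=|s|^r$ with $1\le r\le2$, then $\Sigma$ is proportional to the inertia matrix of $\{u:\|Bu\|_r\le1\}$. Hence every central section of an $\ell_r$ ball in Lewis position has an inertia matrix of condition number at most $9\pi/8$. If $B$ is the incidence matrix of a finite connected graph with one vertex pinned, (4) determines all variances of the real-valued solid-on-solid model on that graph, up to the same factor, as effective resistances with edge resistances $\gamma_i$.

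### 3.1 Computation with Inexact Variances

The fit can be computed by iterating $A_{k+1}=F(A_k^{-1})$, as in [4]. Suppose that the variances $b_i^TA_k^{-1}b_i$ are only known within factors $e^{\pm\epsilon}$. Let $d_k$ be the least number with $e^{-d_k}A\preceq A_k\preceq e^{d_k}A$. By (2), $d_{k+1}\le(1-p/2)(d_k+\epsilon)$, so

$$
d_k\le(1-p/2)^kd_0+\epsilon(2-p)/p .
$$

Using $A_k$ in place of $A$ multiplies $c$ and $C$ by at most $e^{d_k}$. With probability $1-\delta$, variances of this accuracy are obtained from $O(\epsilon^{-2}\log(2q/\delta))$ draws from $N(0,A_k^{-1})$, for $\epsilon\le1$. Each draw costs one linear solve [19]. None of these systems involves $X$.

### 3.2 Group Potentials

Isotropic total variation and complex-valued images lead to $U(u)=\sum_i\tau_i\|B_iu\|$. Here each $B_i$ has full row rank $d_i$, and the stacked matrix has rank $n$. With one width per group, the prior fit solves

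$$
A=\sum_i\frac{\tau_iB_i^TB_i}{\sqrt{\operatorname{tr}Z_i}},\qquad Z_i=B_iA^{-1}B_i^T .
$$

Let $\theta$ be the minimum of $1-\|Z_i\|_{\rm op}/\operatorname{tr}Z_i$ over the groups with $d_i\ge2$, and let $\theta=1$ if there are none.

**Theorem 2.** *For group Laplace potentials, $\Sigma\preceq9A^{-1}$ and $J\preceq\theta^{-2}A$.*

This is proved in Appendix A.4. The number $\theta$ can be read off the fit. For pairs whose components are uncorrelated and of equal variance under $N(0,A^{-1})$, it equals $1/2$.

## 4 Posterior Covariance and Bayesian Experimental Design

We turn to the quantities used in decision-making. The information gain of a candidate block $X_*$, with measurement $y_*$ at the same noise level, is

$$
\mathcal I(X_*|y)=\mathrm H[P(u|y)]-\mathrm E\big[\mathrm H[P(u|y,y_*)]\,\big|\,y\big],
$$

where $\mathrm H$ denotes differential entropy. Its variational counterpart is

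$$
\Delta(X_*)=\tfrac12\log\left|I+\sigma^{-2}X_*A_X^{-1}X_*^T\right|.
$$

Up to the factor $1/2$, this is the score of [22], evaluated at the prior fit.

**Theorem 3.** *Let $c,C\ge1$ satisfy $J\preceq cA$ and $\Sigma\preceq CA^{-1}$, as provided by Theorem 1 or 2. Let $X$ and $\sigma>0$ be arbitrary, and let $(u,y)$ follow (1).*

1. *The posterior covariance satisfies*
$$
\mathrm E\,\mathrm{Cov}[u|y]\preceq CA_X^{-1},\qquad \mathrm E\big[\mathrm{Cov}[u|y]^{-1}\big]\preceq cA_X .
$$
2. *For fixed nonzero matrices $W\succeq0$ and $X_*$, let $\rho$ be either of the ratios*
$$
\frac{\operatorname{tr}(W\,\mathrm{Cov}[u|y])}{\operatorname{tr}(WA_X^{-1})},\qquad\frac{\mathcal I(X_*|y)}{\Delta(X_*)} .
$$
*Then $\mathrm E\rho\le C$ and $\mathrm E\rho^{-1}\le c$. In particular, $\delta/c\le\rho\le C/\delta$ with probability at least $1-2\delta$.*
3. *The linear estimator $\hat u=\sigma^{-2}A_X^{-1}X^Ty$ has error matrix $\mathrm E[(\hat u-u)(\hat u-u)^T]\preceq CA_X^{-1}$. Every estimator has error matrix at least $c^{-1}A_X^{-1}$.*
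4. *Starting from the empty design, choose $k$ blocks from a finite list by greedily maximizing $\Delta$. The mutual information between $u$ and the resulting data is at least $(1-1/e)/(cC)$ times that of the best $k$ blocks.*

*Proof.* Put $M=\sigma^{-2}X^TX$ and $\xi=\sigma^{-2}X^T\varepsilon\sim N(0,M)$. Since $\hat u-u=A_X^{-1}(\xi-Au)$, the error matrix of $\hat u$ is

$$
A_X^{-1}(M+A\Sigma A)A_X^{-1}\preceq CA_X^{-1}.
$$

Every error matrix dominates $\mathrm E\,\mathrm{Cov}[u|y]$, which gives the first claims of (1) and (3).

For the second claims we use the van Trees argument [24]. The posterior score is $-\nabla_u\log P(u|y)=\nabla U(u)-\xi$. By the Cramér–Rao inequality, its conditional second moment dominates $\mathrm{Cov}[u|y]^{-1}$. Its unconditional second moment is $J+M\preceq cA_X$. This proves (1). Operator convexity of the inverse gives $\mathrm E\,\mathrm{Cov}[u|y]\succeq c^{-1}A_X^{-1}$, which completes (3).

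For $R,K\succ0$, the Cauchy–Schwarz inequality applied to $R^{1/2}W^{1/2}$ and $R^{-1/2}K^{-1}W^{1/2}$ reads

$$
(\operatorname{tr}WK^{-1})^2\le\operatorname{tr}(WR)\,\operatorname{tr}(WK^{-1}R^{-1}K^{-1}). \tag{5}
$$

With $R=\mathrm{Cov}[u|y]$ and $K=A_X$, this and part (1) prove (2) for the first ratio.

For the second ratio, put $W=\sigma^{-2}X_*^TX_*$ and $K_t=A_X+tW$. Let $y_t$ be a measurement with block $\sqrt tX_*$, and let $R_t=\mathrm E[\mathrm{Cov}[u|y,y_t]\,|\,y]$. Part (1) for the enlarged design, together with operator convexity, gives $\mathrm ER_t\preceq CK_t^{-1}$ and $\mathrm ER_t^{-1}\preceq cK_t$.

If $w$ has finite second moments and $g$ is an independent standard Gaussian vector, the derivative of $I(w;\sqrt tw+g)$ in $t$ is half the minimum mean squared error of estimating $w$ [11]. We apply this to $w=X_*u/\sigma$ given $y$. Together with direct differentiation of $\log|K_t|$, it yields

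$$
\mathcal I=\frac12\int_0^1\operatorname{tr}(WR_t)\,dt,\qquad\Delta=\frac12\int_0^1\operatorname{tr}(WK_t^{-1})\,dt .
$$

Hence $\mathrm E\mathcal I\le C\Delta$. By (5) and Cauchy–Schwarz in $t$,

$$
\frac{\Delta^2}{\mathcal I}\le\frac12\int_0^1\operatorname{tr}(WK_t^{-1}R_t^{-1}K_t^{-1})\,dt,
$$

and the right side has expectation at most $c\Delta$. Markov's inequality completes (2).

The procedure in (4) greedily maximizes the monotone submodular set function $\frac12\log|A_XA^{-1}|$, which vanishes on the empty set. It therefore attains a fraction $1-1/e$ of the maximum [17]. By (2) with an empty initial design, the mutual information of any design lies between $1/c$ and $C$ times this function. ∎

For Laplace potentials, $cC=9\pi/8$. Under any such prior, and for any measurements, nonlinear reconstruction therefore improves on the mean squared error of $\hat u$ by less than $5.5$ dB. Gribonval, Cevher and Davies [10] showed that independent Laplace coefficients are poorly suited to compressive sensing with Gaussian measurements. Part (3) gives a quantitative statement for all filter banks, designs and estimators, and for all exponents above $1/2$. It concerns signals drawn from the prior, and does not limit the gains possible on natural images.

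## 5 Limits of Gaussian Approximations

The super-Gaussian relaxation, expectation propagation and Gaussian Kullback–Leibler minimization all produce precision matrices of the form

$$
H=\sigma^{-2}X^TX+B^T\Pi B,\qquad\Pi\text{ diagonal}. \tag{6}
$$

Define the *distortion* of a covariance $S$ as the infimum of all $D$ such that $aH\preceq S^{-1}\preceq DaH$ for some $a>0$ and some $H$ of this form. By Theorem 1, priors of index $p>1/2$ have distortion at most $cC$. The next result shows that the restriction on $p$, super-Gaussianity, and the assumption on the data cannot be dropped for any of these methods.

**Theorem 4.** *Let $u=(u_0,\dots,u_N)$, and let $B$ have the $2N$ rows $(e_j\pm e_0)^T$, $j=1,\dots,N$.*

1. *For $V_i(s)=|s|^p$ and the empty design, the distortion of $\Sigma$ is $\Omega(N^{(1-2p)/(1+2p)})$ if $p<1/2$, and $\Omega(\log N)$ if $p=1/2$.*
2. *For the convex penalties $V_i(s)=|s|^r$ and the empty design, the distortion of $\Sigma$ is at least $N/6$ once $r$ is large enough.*
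3. *For $V_i(s)=\tau|s|$ and $X=I$, there are $\tau$, $\sigma$ and $y$ for which $\mathrm{Cov}[u|y]$ has distortion at least $N/3$.*

The proof is in Appendix A.5.

One might expect that minimizing (3) with the observed data, as in [22], can only improve on the prior fit. This is false, even when the model is correct.

**Theorem 5.** *Let $B=I$, $V_i(s)=|s|$ and $\sigma=n^{-2}$. Let the rows of $X$ be an orthonormal basis of the orthogonal complement of $v=\mathbf 1/\sqrt n$. Draw $y$ from (1), and let $Q$ be the Gaussian approximation given by the minimizer of (3). With probability tending to one as $n\to\infty$,*

$$
\mathrm{Var}_Q[v^Tu|y]\le\frac{23}{\log n}.
$$

This is proved in Appendix A.6. Here $A=I$ and $v^TA_X^{-1}v=1$, so by Theorem 3 the true posterior variance is at least $\delta$ with probability at least $1-\delta$. The refitted approximation is thus overconfident by an unbounded factor. The cause is the precision $1/\gamma_i\approx1/|s_i|$ that it assigns to well-determined coefficients, whose average diverges logarithmically.

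Restricting each $\gamma_i$ to within a factor $L$ of the prior fit removes the problem. This box constraint preserves convexity. It changes $A_X$ by at most a factor $L$, so Theorem 3(2) holds with constants $Lc$ and $LC$.

## 6 Discussion

One variational fit to the prior determines, up to constants, the Bayes risk and the information content of every linear experiment. This holds for all even potentials in the log-concave class of [22], and for hyper-Laplacian priors down to the sharp threshold $p=1/2$.

Several questions remain open. The best upper constant in (4) lies between $2$ and $9\pi/8$. We have not proved an upper bound on the error of unrestricted refitting to match Theorem 5. Theorem 3(2) controls each fixed query, and does not control all directions simultaneously for one data set. Finally, Student's t and Bernoulli potentials fall outside our assumptions.

## A Details and Proofs

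Two consequences of (2) are used throughout. For all $a>0$ and $s\ne0$,

$$
|V_i'(s)|\le V_i'(a)\big[(|s|/a)^{p-1}+|s|/a\big],\qquad V_i(s)\ge V_i'(1)(|s|^p-1)/p. \tag{7}
$$

Since $B$ has rank $n$, $P(u)$ is bounded by a multiple of $e^{-\alpha\|u\|^p}$ for some $\alpha>0$. All its moments are therefore finite, and all its marginal densities are bounded.

### A.1 Proof of Lemma 1

Each $h_i$ is nonnegative, lower semicontinuous, and finite at $1/\psi_i(1)$. Moreover $h_i(\gamma)\ge2V_i(\sqrt\gamma)-1$, which grows at least like $\gamma^{p/2}$, whereas

$$
\log|B^T\Gamma^{-1}B|\ge\log|B^TB|-n\log\max_i\gamma_i .
$$

Sublevel sets of $\phi$ for the empty design are therefore bounded. On bounded sets, the log-determinant tends to infinity if some $\gamma_i\to0$. So a minimizer $\gamma$ exists.

Let $z_i=b_i^TA^{-1}b_i$ at this minimizer. The log-determinant is concave in $(1/\gamma_i)_i$ with gradient $(z_i)_i$, so it lies below its tangent. It follows that $\gamma_i$ minimizes $\gamma'\mapsto z_i/\gamma'+h_i(\gamma')$. This function is at least $2V_i(\sqrt{z_i})$. Equality holds exactly when $x=z_i$ maximizes the concave function $2V_i(\sqrt x)-x/\gamma'$, that is, when $1/\gamma'=\psi_i(\sqrt{z_i})$. Thus $1/\gamma_i=\psi_i(\sqrt{z_i})$ and $A=F(A^{-1})$.

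By (2), $F$ reverses the semidefinite order, and for $\lambda\ge1$,

$$
F(\lambda A^{-1})\succeq\lambda^{p/2-1}A,\qquad F(A^{-1}/\lambda)\preceq\lambda^{1-p/2}A .
$$

For part (2), let $\lambda$ be least with $S\preceq\lambda A^{-1}$. We may assume $\lambda>1$. Then $kS^{-1}\succeq F(S)\succeq\lambda^{p/2-1}A$, so $\lambda\le k\lambda^{1-p/2}$ and $\lambda\le k^{2/p}$. For part (3), let $\lambda$ be least with $S^{-1}\preceq\lambda A$. If $\lambda>1$, then $S^{-1}\preceq kF(S)\preceq k\lambda^{1-p/2}A$, with the same conclusion.

Taking $k=1$ shows that the fixed point $A$ is unique, and $A$ determines $\gamma$. ∎

### A.2 Proof of Theorem 1: The Covariance Bound

**Step 1: an inequality for scale mixtures.** Suppose first that $t_i(s)=\int e^{-\omega s^2/2}\mu_i(d\omega)$ for probability measures $\mu_i$ on $(0,\infty)$. Give $(u,\omega)$ the joint law proportional to

$$
\exp\Big(-\frac12\sum_i\omega_is_i^2\Big)\,du\prod_i\mu_i(d\omega_i).
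$$

Given $\omega$, $u$ is centered Gaussian with covariance $G=(\sum_i\omega_ib_ib_i^T)^{-1}$, so $\Sigma=\mathrm EG$. Given $u$, the $\omega_i$ are independent, with means $-t_i'(s_i)/(s_it_i(s_i))=\psi_i(s_i)$.

Write $\mathrm E_i$ for expectation given $(\omega_j)_{j\ne i}$, and define

$$
\kappa_i=\frac{3\,(\mathrm E_is_i^2)^2}{\mathrm E_i[\psi_i(s_i)s_i^4]} .
$$

By Cauchy–Schwarz, $\kappa_i\le3\,\mathrm E_i[1/\psi_i(s_i)]$, so $\mathrm E\kappa_i$ is finite. We claim that

$$
\sum_i\frac{b_ib_i^T}{\mathrm E\kappa_i}\preceq\Sigma^{-1}. \tag{8}
$$

Fix $v\in\mathbb R^n$, and put $g_i=b_i^TGb_i$ and $\beta_i=b_i^TGv/g_i$. By the Sherman–Morrison formula, changing $\omega_i$ multiplies $Gb_i$ by a positive scalar. Hence $\beta_i$ does not depend on $\omega_i$.

Given $\omega$, $s_i$ is Gaussian with variance $g_i$. Therefore

$$
\mathrm E_ig_i=\mathrm E_is_i^2,\qquad3\,\mathrm E_i[\omega_ig_i^2]=\mathrm E_i[\omega_is_i^4]=\mathrm E_i[\psi_i(s_i)s_i^4].
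$$

With $\zeta_i=\mathrm E_i[b_i^TGv]=\beta_i\mathrm E_is_i^2$, we obtain the identity

$$
\mathrm E_i\big[\omega_i(b_i^TGv)^2\big]=\beta_i^2\,\mathrm E_i[\omega_ig_i^2]=\zeta_i^2/\kappa_i .
$$

Now $v^TGv=v^TGG^{-1}Gv=\sum_i\omega_i(b_i^TGv)^2$, and $\mathrm E\zeta_i=b_i^T\Sigma v$. Taking expectations and applying Cauchy–Schwarz,

$$
v^T\Sigma v=\sum_i\mathrm E[\zeta_i^2/\kappa_i]\ge\sum_i\frac{(b_i^T\Sigma v)^2}{\mathrm E\kappa_i}.
$$

The substitution $v=\Sigma^{-1}x$ proves (8).

**Step 2: power potentials.** Let $V_i(s)=\tau|s|^r$ with $1\le r\le2$, so that $\psi_i(s)=\tau r|s|^{r-2}$. These potentials are scale mixtures, by the criterion quoted in Step 3. The absolute moment of order $r+2$ of a standard Gaussian is at least the third one, $\sqrt{8/\pi}$. By Jensen's inequality,

$$
\mathrm E_i|s_i|^{r+2}\ge\sqrt{8/\pi}\;\mathrm E_ig_i^{1+r/2}\ge\sqrt{8/\pi}\,(\mathrm E_is_i^2)^{1+r/2}.
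$$

Thus $\kappa_i\le\sqrt{9\pi/8}\,(\mathrm E_is_i^2)^{1-r/2}/(\tau r)$. A second use of Jensen's inequality gives

$$
\mathrm E\kappa_i\le\frac{\sqrt{9\pi/8}}{\psi_i\big(\sqrt{b_i^T\Sigma b_i}\big)}.
$$

By (8), $F(\Sigma)\preceq\sqrt{9\pi/8}\,\Sigma^{-1}$. Lemma 1(2) with $p=1$ gives the last inequality in (4).

**Step 3: a comparable scale mixture.** A super-Gaussian potential need not be a scale mixture. Let $T$ be a standard exponential variable, and set

$$
\tilde\psi_i(s)=\frac{\mathrm E\,\psi_i(s/\sqrt T)}{1+e^{-1}},\qquad\tilde V_i(s)=\int_0^{|s|}x\tilde\psi_i(x)\,dx .
$$

The function $\tilde\psi_i$ inherits (2). Also by (2), the ratio $\psi_i(s/\sqrt T)/\psi_i(s)$ lies between $\min(1,T)$ and $\max(1,T)$, whose means are $1-e^{-1}$ and $1+e^{-1}$. Hence

$$
c_0\psi_i\le\tilde\psi_i\le\psi_i,\qquad c_0=\frac{e-1}{e+1}. \tag{9}
$$

Since $\psi_i$ is continuous and nonincreasing, $\psi_i(s)=\psi_i(\infty)+\nu_i((s,\infty))$ for a positive measure $\nu_i$. Consequently

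$$
\mathrm E\,\psi_i\big(\sqrt{x/T}\big)=\psi_i(\infty)+\int e^{-x/a^2}\nu_i(da),
$$

which is completely monotone in $x$.

We use the following criterion [21, Theorems 1.4 and 3.7]: if $f(0+)=0$ and $f'$ is completely monotone, then $e^{-f}$ is the Laplace transform of a probability measure on $[0,\infty)$. It applies to $f(x)=\tilde V_i(\sqrt x)$. The measure has no atom at zero because $\tilde V_i$ is unbounded. So Step 1 applies to the prior $\tilde P$ with penalties $\tilde V_i$.

Denote its expectation by $\tilde{\mathrm E}$ and its covariance by $\tilde\Sigma$, and let $a_i^2=b_i^T\tilde\Sigma b_i$. By (2), $1/\psi_i(s)\le(1+s^2/a_i^2)/\psi_i(a_i)$. With (9), this gives

$$
\tilde{\mathrm E}\kappa_i\le3\,\tilde{\mathrm E}\frac1{\tilde\psi_i(s_i)}\le\frac{6}{c_0\psi_i(a_i)}\le\frac{13}{\psi_i(a_i)} .
$$

By (8), $F(\tilde\Sigma)\preceq13\tilde\Sigma^{-1}$, where $F$ is formed from the original potentials. Lemma 1(2) yields $\tilde\Sigma\preceq13^{2/p}A^{-1}$.

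**Step 4: comparison.** It remains to show $\Sigma\preceq\tilde\Sigma$. The argument is that of Sellke [23, Section 2], and we include the case needed here. We have $P\propto w\tilde P$, where

$$
w(u)=\prod_iw_i(s_i),\qquad w_i=e^{-(V_i-\tilde V_i)}.
$$

By (9), each $w_i$ is even, takes values in $(0,1]$, and is nonincreasing in $|s|$. Writing $w_i=\int_0^1\mathbf 1\{w_i\ge a\}\,da$ exhibits $w$ as a mixture of indicators of symmetric convex sets.

Let $L$ be such a set and $g$ a centered Gaussian vector. Anderson's inequality [1] states that $\Pr(g+rx\in L)$ is nonincreasing in $|r|$ for each $x$, and that $\Pr(g\in L)$ is nonincreasing in the covariance of $g$.

Fix $v$ and condition on $\omega$. Then $u$ is a fixed vector times $v^Tu$, plus an independent centered Gaussian. So $\tilde{\mathrm E}[w\,|\,v^Tu,\omega]$ is nonincreasing in $|v^Tu|$, and Chebyshev's association inequality gives

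$$
\tilde{\mathrm E}[(v^Tu)^2w\,|\,\omega]\le(v^TGv)\,\tilde{\mathrm E}[w|\omega].
$$

The first factor on the right is nonincreasing in each $\omega_i$. The second is bounded, and is nondecreasing in each $\omega_i$ by Anderson's inequality.

The FKG inequality [13] states that coordinatewise nondecreasing functions are nonnegatively correlated under any law with density $e^{\ell}$ relative to a product measure, provided $\partial_i\partial_j\ell\ge0$ for $i\ne j$. The law of $\omega$ has $\ell=\frac12\log|G|+\text{const}$, and $\partial_i\partial_j\ell=\frac12(b_i^TGb_j)^2\ge0$. Therefore

$$
\tilde{\mathrm E}[(v^Tu)^2w]\le(v^T\tilde\Sigma v)\,\tilde{\mathrm E}w .
$$

Dividing by $\tilde{\mathrm E}w$ gives $v^T\Sigma v\le v^T\tilde\Sigma v$. This proves Theorem 1(1). ∎

### A.3 Proof of Theorem 1: The Fisher Information Bound

Let $p>1/2$. By (7) and boundedness of the marginal densities, $\nabla U\in L^2(P)$. The density $P$ is weakly differentiable, with integrable gradient $-P\nabla U$. For smooth compactly supported $\varphi$, and for $\varphi(s)=s$, integration by parts gives

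$$
\mathrm E[\varphi(s_i)\nabla U]=b_i\,\mathrm E\varphi'(s_i).
$$

It follows that $\mathrm E[\nabla U|s_i]=\varrho_i(s_i)b_i$ for a scalar function $\varrho_i$, that the density $f_i$ of $s_i$ has weak derivative $-\varrho_if_i$, and that $\mathrm E[s_i\varrho_i]=1$. Since $\nabla U=\sum_iV_i'(s_i)b_i$,

$$
J=\sum_i\eta_ib_ib_i^T,\qquad\eta_i=\mathrm E[V_i'(s_i)\varrho_i(s_i)]. \tag{10}
$$

Fix $i$ and drop the index. Since $J\succeq\Sigma^{-1}\succ0$, we can put $a^2=b^TJ^{-1}b$ and $x=J^{-1}b/a^2$. Then $\varrho=\mathrm E[x^T\nabla U|s]$, so

$$
\mathrm E\varrho^2\le x^TJx=a^{-2},\qquad\sup f\le\tfrac12\mathrm E|\varrho|\le\frac1{2a}. \tag{11}
$$

By the level-set decomposition of Step 4, $P$ is a mixture of uniform laws on symmetric convex bodies. By Brunn's theorem, $f$ is therefore even and nonincreasing in $|s|$. So $s\varrho\ge0$ and $\mathrm E|s\varrho|=1$.

By (11), $|s|/a$ has density at most $1$ on $(0,\infty)$. Since $2p-2\le0$,

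$$
\mathrm E(|s|/a)^{2p-2}\le\int_0^1x^{2p-2}dx=\frac1{2p-1}.
$$

Using (7), Cauchy–Schwarz and (11),

$$
\eta\le V'(a)\Big(\mathrm E\big[(|s|/a)^{p-1}|\varrho|\big]+\frac{\mathrm E|s\varrho|}a\Big)\le\big(1+(2p-1)^{-1/2}\big)\psi(a).
$$

By (10), $J\preceq\big(1+(2p-1)^{-1/2}\big)F(J^{-1})$. Lemma 1(3) gives the first claim of Theorem 1(2).

If $V'$ is concave on $(0,\infty)$, it has a supporting line $\alpha+\beta s$ at $a$. Positivity of $V'$ forces $\alpha,\beta\ge0$. Thus

$$
\eta\le\alpha\,\mathrm E|\varrho|+\beta\,\mathrm E|s\varrho|\le\alpha/a+\beta=\psi(a).
$$

If this holds for all $i$, then $J\preceq F(J^{-1})$, and so $J\preceq A$. This completes part (2). Together with Step 2 and the Cramér–Rao inequality, it also proves part (3). ∎

### A.4 Proof of Theorem 2

Write $s_i=B_iu$. The proof of Lemma 1 applies with $p=1$ and

$$
F(S)=\sum_i\frac{\tau_iB_i^TB_i}{\sqrt{\operatorname{tr}B_iSB_i^T}} .
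$$

Introduce one latent precision $\omega_i$ per group, as in Step 1 of A.2. Its conditional mean given $u$ is $\tau_i/\|s_i\|$. Let $S_i=B_iGB_i^T$. By the Woodbury formula, increasing $\omega_i$ by $\delta$ multiplies $B_iG$ on the left by $(I+\delta S_i)^{-1}$. Thus $\beta_i=S_i^{-1}B_iGv$ does not depend on $\omega_i$, and an orthonormal eigenbasis of $S_i$ can be chosen that does not depend on it either.

In this basis, let $g_{il}$ be the eigenvalues of $S_i$ and $s_{il}$ the coordinates of $s_i$. As in Step 1,

$$
3\,\mathrm E_i[\omega_ig_{il}^2]=\tau_i\,\mathrm E_i\frac{s_{il}^4}{\|s_i\|}\ge\frac{\tau_i(\mathrm E_ig_{il})^2}{\mathrm E_i\|s_i\|}.
$$

Multiplying by $\beta_{il}^2$ and summing over $l$ gives

$$
\mathrm E_i\big[\omega_i\|B_iGv\|^2\big]\ge\frac{\tau_i\|\mathrm E_i[B_iGv]\|^2}{3\,\mathrm E_i\|s_i\|}.
$$

Sum over $i$, take expectations, and use Cauchy–Schwarz together with $\mathrm E\|s_i\|\le(\operatorname{tr}B_i\Sigma B_i^T)^{1/2}$. The result is $F(\Sigma)\preceq3\Sigma^{-1}$, so $\Sigma\preceq9A^{-1}$.

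Next, let $\lambda$ be least with $J\preceq\lambda A$, and put $\hat s_i=s_i/\|s_i\|$. We have $J=\sum_i\tau_i\mathrm E[\nabla U\hat s_i^T]B_i$. If $d_i=1$, then by (10) and (11) the $i$th term is at most $\tau_i\sqrt{\lambda/Z_i}\,B_i^TB_i$. If $d_i\ge2$, then $1/\|s_i\|$ is integrable, and integration by parts shows that the term equals

$$
\tau_iB_i^T\,\mathrm E\Big[\frac{I-\hat s_i\hat s_i^T}{\|s_i\|}\Big]B_i\preceq\tau_i\,\mathrm E\|s_i\|^{-1}\,B_i^TB_i .
$$

The vector field $A^{-1}B_i^T\hat s_i$ has divergence $(\operatorname{tr}Z_i-\hat s_i^TZ_i\hat s_i)/\|s_i\|$, which is at least $\theta\operatorname{tr}Z_i/\|s_i\|$. Integrating by parts again,

$$
\theta\operatorname{tr}Z_i\;\mathrm E\|s_i\|^{-1}\le\mathrm E[\hat s_i^TB_iA^{-1}\nabla U]\le\sqrt{\operatorname{tr}B_iA^{-1}JA^{-1}B_i^T}\le\sqrt{\lambda\operatorname{tr}Z_i}.
$$

Summing all terms gives $J\preceq\theta^{-1}\sqrt\lambda\,A$. Hence $\lambda\le\theta^{-2}$. ∎

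### A.5 Proof of Theorem 4

For this $B$, with $X$ empty or $X=I$, every matrix (6) satisfies $H_{00}\le\sum_{j\ge1}H_{jj}$. The distortion of $S$ is therefore at least

$$
d(S)=\frac{(S^{-1})_{00}}{\sum_{j\ge1}(S^{-1})_{jj}},
$$

which is continuous in $S$.

In all cases below, $u_1,\dots,u_N$ are independent and identically distributed given $u_0$. The number $1/(S^{-1})_{jj}$ is the residual variance in the linear regression of $u_j$ on the other coordinates, so it is at least $\mathrm E\,\mathrm{Var}[u_j|u_0]$. Also $(S^{-1})_{00}\ge1/S_{00}$. Thus

$$
d(S)\ge\frac{\mathrm E\,\mathrm{Var}[u_1|u_0]}{N\,\mathrm{Var}[u_0]}. \tag{12}
$$

*Part (1).* Let $t(s)=e^{-|s|^p}$. The density of $2u_0$ is proportional to $R^N$, where

$$
R(h)=\frac{\int t(x)t(x+h)\,dx}{\|t\|_2^2}=1-\frac{\|t(\cdot+h)-t\|_2^2}{2\|t\|_2^2}.
$$

The function $R$ is even and nonincreasing in $|h|$, and $\int h^2R(h)\,dh<\infty$.

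Let $0<h\le1/4$. For $|x|\le2h$, the increment $|t(x+h)-t(x)|$ is at most $h^p$. For $|x|>2h$, it equals $hp\zeta^{p-1}e^{-\zeta^p}$ for some $\zeta\in[|x|/2,3|x|/2]$. Integrating its square shows that $-\log R(h)$ lies between positive multiples of

$$
w(h)=\begin{cases}h^{1+2p},&p<1/2,\\ h^2\log(1/h),&p=1/2.\end{cases}
$$

For large $N$, define $h_N\in(0,1/4)$ by $Nw(h_N)=1$. Then $\int R^N=\Omega(h_N)$. Since $w(h)/h$ is increasing on $(0,1/4]$, we have $Nw(h)\ge h/h_N$ on $[h_N,1/4]$. Hence

$$
\int h^2R^N\,dh=O(h_N^3)+O\big(R(1/4)^N\big)=O(h_N^3),
$$

and $\mathrm{Var}[u_0]=O(h_N^2)$.

In particular $u_0\to0$ in probability. The function $\mathrm{Var}[u_1|u_0]$ is positive, continuous and independent of $N$, so the numerator of (12) stays bounded away from zero. Thus $d(\Sigma)=\Omega(1/(Nh_N^2))$, which is the claim.

*Part (2).* As $r\to\infty$, dominated convergence shows that $\Sigma$ tends to the covariance of the uniform law on $\{u:|u_j|+|u_0|\le1\text{ for all }j\ge1\}$. Under this law, $u_0$ has density proportional to $(1-|u_0|)^N$. Therefore

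$$
\mathrm{Var}[u_0]=\frac2{(N+2)(N+3)},\qquad\mathrm E\,\mathrm{Var}[u_1|u_0]=\frac{N+1}{3(N+3)}.
$$

The right side of (12) equals $(N+1)(N+2)/(6N)>N/6$. Continuity of $d$ gives the claim.

*Part (3).* Take $y=\sigma^2(2\tau-1)(0,1,\dots,1)^T$, and write $m_j=\max(|u_j|,|u_0|)$. The posterior is proportional to

$$
\exp\Big(-\frac{\|u\|^2}{2\sigma^2}-\sum_{j\ge1}\big[m_j+(2\tau-1)(m_j-u_j)\big]\Big).
$$

As $\sigma,\tau\to\infty$, dominated convergence shows that its covariance tends to that of the density proportional to $\prod_{j\ge1}e^{-u_j}\mathbf 1\{u_j\ge|u_0|\}$. For this density, $\mathrm{Var}[u_0]=2/N^2$ and $\mathrm{Var}[u_1|u_0]=1$. The right side of (12) is $N/2$, and the claim follows by continuity. ∎

The same $B$ shows that the lower constant in (4) is optimal. For $V_i(s)=|s|$, the fixed point equation is solved by $\gamma_i=(N+1)/(2N)$, which gives $(A^{-1})_{00}=(N+1)/(4N^2)$. The density of $u_0$ is proportional to $[(1+2|u_0|)e^{-2|u_0|}]^N$, so $N\Sigma_{00}\to1/4$ by Laplace's method. Hence $\Sigma_{00}/(A^{-1})_{00}\to1$.

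### A.6 Proof of Theorem 5

Let $\gamma$ minimize (3). Its entries are positive [22, Theorem 4]. Let $H=\sigma^{-2}X^TX+\Gamma^{-1}$ and $m=\sigma^{-2}H^{-1}X^Ty$ be the precision and mean of $Q$, and let $z_i=(H^{-1})_{ii}\le\gamma_i$. Here $h_i(\gamma_i)=\gamma_i$, so stationarity gives $\gamma_i^2=z_i+m_i^2$. In particular $\gamma_i\le1+|m_i|$.

Put $T=\sum_i1/\gamma_i$. If $w=a+f$ with $a\perp\mathbf 1$, then

$$
w^TH^{-1}w=\max_x\,(2w^Tx-x^THx)\le\sigma^2\|a\|^2+\sum_i\gamma_if_i^2 .
$$

Choose $f_i=\mathbf 1^Tw/(T\gamma_i)$, for which $\|f\|\le|\mathbf 1^Tw|$. Taking $w=e_i$ and $w=v$ gives

$$
z_i\le1/T+4\sigma^2,\qquad v^TH^{-1}v\le n/T+4n\sigma^2. \tag{13}
$$

We work on the event that $\|\varepsilon\|\le1/(2n)$, that $\max_i|u_i|\le2\log n$, and that the empirical distribution function of the $u_i$ is uniformly within $n^{-2/5}$ of the Laplace distribution function. Its probability tends to one, by elementary tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality. Let $n$ be large.

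The vector $g=\Gamma^{-1}m$ has entries in $[-1,1]$ and satisfies

$$
X^TX(m-u)=X^T\varepsilon-\sigma^2g .
$$

Since $X^TX$ is the projection onto $\mathbf 1^\perp$, we get $\sum_ig_i=0$. We also get $|m_i-u_i-t|\le1/n$ for all $i$, where $t$ is the average of the entries of $m-u$.

The $m_i$ are neither all positive nor all negative, so $|m_i|\le4\log n+2/n$. Hence $\gamma_i\le5\log n$, and (13) gives $z_i\le6\log n/n$.

Next, $|t|<1$. Indeed, if $t\ge1$, then $g_i=1-o(1)$ uniformly over the indices with $u_i\ge-1/2$. These make up more than two thirds of all indices, which contradicts $\sum_ig_i=0$. The case $t\le-1$ is symmetric.

Finally, $\gamma_i\le|m_i|+\sqrt{z_i}\le|u_i+t|+n^{-1/3}$. The function $x\mapsto(|x+t|+n^{-1/3})^{-1}$ has total variation $2n^{1/3}$. Its empirical average and its Laplace expectation therefore differ by $o(1)$, uniformly in $t$. The Laplace density is at least $e^{-2}/2$ on $[-2,2]$, so

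$$
\frac Tn\ge\frac{e^{-2}}2\int_{-1}^1\frac{dx}{|x|+n^{-1/3}}-o(1)\ge\frac{\log n}{3e^2}-o(1).
$$

Since $3e^2<23$, the theorem follows from (13). ∎
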